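\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Avg}{\mathrm{Avg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Optimal Private Federated Learning with Row-bounded Hessians via Sparsified Newton Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

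\begin{abstract}
In their privacy analysis of sparsified federated cubic Newton learning, Huo et al.\ assume that every row of every Hessian has norm at most $L_1/\sqrt d$. We ask what accuracy this assumption permits. For unconstrained convex problems, an untrusted server and zero-concentrated differential privacy, we determine the minimax excess loss up to powers of $\log d$. Nontrivial learning can start at effective sample size $d^{1/4}$ instead of $d^{1/2}$, and training a fixed random set of coordinates suffices. When the Hessian varies slowly, one sparsified private Newton step removes the gradient bound from the dimension-dependent term. This saves up to a factor $d^{1/4}$ in sample size over bounds based on the trace of the Hessian. We prove that the saving disappears once the target error falls below the scale of the cubic regularizer. For quadratic losses, the characterization also holds under $(\varepsilon,\delta)$-differential privacy.
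\end{abstract}

\section{Introduction}
Differential privacy (DP) makes federated learning expensive in high dimension. Suppose that $n$ clients hold $m$ records each and do not trust the server. At privacy level $\varepsilon$, the effective sample size is $N=\varepsilon m\sqrt n$. For general convex losses on $\R^d$, nontrivial accuracy requires $N$ of order $\sqrt d$ (Bassily et al.\ 2014, Lowy \& Razaviyayn 2023).

Sparsification is a popular response, since a client that updates $k$ coordinates adds noise to only $k$ of them. Hu et al.\ (2021) and Zhu \& Blaschko (2021) combined random masks with gradient perturbation, and Zhang \& Xie (2026) studied when fewer coordinates suffice in private gradient descent. Curvature is another response. Ganesh et al.\ (2023) designed private Newton methods for a trusted curator, and Auddy et al.\ (2026) and Koskela et al.\ (2026) used Newton steps and preconditioning in the federated setting.

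Huo et al.\ (2024) combined the two ideas in the algorithm DP-FCRN, whose clients upload sparsified noisy cubic Newton steps. They state a utility bound proportional to $k$ instead of $d$. To control the sensitivity of the selected coordinates, they assume that each gradient entry is at most $L_0/\sqrt d$ and each Hessian \emph{row} has norm at most $L_1/\sqrt d$. The row bound serves only to calibrate the noise, and their benchmark for optimality is the classical rate.

Other restrictions on the losses are known to improve the classical rate when the curator is trusted. Arora et al.\ (2022) obtained rates with exponent $2/3$ for smooth generalized linear models by random projection. Ma et al.\ (2022) and Zhang et al.\ (2024) replaced the dimension by trace-type bounds on the Hessian, and Li et al.\ (2022) exploited decay of the gradients along fixed subspaces. The row bound gives a trace of at most $\sqrt dL_1$. It is weaker than a constant trace bound and stronger than a trace bound of $\sqrt dL_1$, and to our knowledge its optimal rate has not been studied.

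We determine this rate. Let $R$ bound the distance from the initial model to a minimizer, let $\mu\ge0$ be the strong convexity constant, and let $L_2$ be the Lipschitz constant of the Hessian. Up to powers of $\log d$, the minimax excess loss is
\begin{equation}\label{eq:rate}
\cE^*=\min\{L_1R^2,\ \cE_0,\ \cE_1,\ \cE_2\},
\end{equation}
where
\begin{gather*}
\cE_0=\min\Big\{\frac{L_0R\sqrt d}{N},\frac{L_0^2d}{\mu N^2}\Big\},\qquad
\cE_1=\Big(\frac{L_0^2L_1R^4\sqrt d}{N^2}\Big)^{1/3},\\
\cE_2=\sqrt{\frac{L_0L_1R^3}{N}}+L_1R^2\Big(\frac{\sqrt d}{N^2}\Big)^{1/3}+L_2R^3 .
\end{gather*}
The term $\cE_0$ is classical. The term $\cE_1$ is the rate associated with a trace bound, and we do not claim its exponent as new. In the new term $\cE_2$, the gradient bound $L_0$ and the dimension $d$ never multiply each other. For example, take quadratic losses with $L_1=R=1$, $L_0=d^{1/4}$ and $N=d^{1/2}$. Then $\cE_0$ and $\cE_1$ are no better than not training at all, whereas $\cE_2=\Theta(d^{-1/8})$. Table~\ref{tab:comp} places the result among earlier ones.

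\begin{table}[t]
\small\centering
\caption{Utility guarantees for private convex learning}\label{tab:comp}
\begin{tabular}{|m{.26\textwidth}|m{.2\textwidth}|m{.11\textwidth}|m{.29\textwidth}|}
\hline
Work & Structure & Server & Utility\\\hline
Bassily et al.\ (2014) & None & Trusted & $\cE_0$, optimal\\\hline
Lowy \& Razaviyayn (2023) & None & Untrusted & $\cE_0$, optimal\\\hline
Arora et al.\ (2022), Ma et al.\ (2022) & Linear model or bounded trace & Trusted & Rates of the type $\cE_1$\\\hline
Huo et al.\ (2024) & Row bound & Untrusted & Upper bound stated in terms of $k$\\\hline
This paper & Row bound & Untrusted & $\cE^*$, optimal up to logarithms\\\hline
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item[1)] We give a solver that trains a fixed random set of coordinates (\textbf{Algorithm~\ref{alg:one}}). We precede it by a sparsified Newton step that replaces each record's initial gradient with a much smaller Hessian-vector product (\textbf{Algorithm~\ref{alg:two}}). Clients upload only sparse vectors and scalars.
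\item[2)] We prove privacy (\textbf{Theorem~\ref{thm:dp}}) and the upper bound in \eqref{eq:rate} (\textbf{Theorem~\ref{thm:upper}}). The number of trained coordinates is also optimal up to logarithms.
\item[3)] We prove matching lower bounds for arbitrary interactive protocols. Quadratic losses account for all terms except $L_2R^3$ (\textbf{Theorem~\ref{thm:quad}}). A non-quadratic construction shows that this last term is necessary too (\textbf{Theorem~\ref{thm:nonquad}}).
\end{itemize}

Section~\ref{sec:prelim} formulates the problem and Section~\ref{sec:alg} describes the algorithms. Sections~\ref{sec:dp} and~\ref{sec:conv} treat their privacy and accuracy. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:end} lists what remains open.

\emph{Notations:} We write $[d]=\{1,\dots,d\}$, and $[\cdot]_j$ for an entry of a vector or a row of a matrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $S\subseteq[d]$, the matrix $P_S$ sets the coordinates outside $S$ to zero. Projection onto a convex set $\cY$ is $\Pi_\cY$. We put $\Lambda=10\log(2d)$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants, and a tilde also hides powers of $\Lambda$.

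\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Basic Setup}
Client $i\in[n]$ holds records $\zeta_i^{(1)},\dots,\zeta_i^{(m)}$. Starting from a public model $x_0$, the clients wish to minimize
\[
f(x)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m l(x,\zeta_i^{(j)}),\qquad x\in\R^d .
\]
A record may specify any loss with the following properties.

\begin{assumption}\label{ass}
The loss $l(\cdot,\zeta)$ is twice continuously differentiable on $\R^d$, and
\begin{itemize}
\item[(i)] $|[\nabla l(x_0,\zeta)]_j|\le L_0/\sqrt d$ and $\|[\nabla^2l(x,\zeta)]_j\|\le L_1/\sqrt d$ for all $x$ and all $j\in[d]$;
\item[(ii)] it is $\mu$-strongly convex with $\mu\ge0$, and its Hessian is $L_2$-Lipschitz.
\end{itemize}
\end{assumption}

A dataset is \emph{admissible} if $f$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$.

Huo et al.\ impose these conditions on a bounded box. We work without constraints, and so bound the gradient only at $x_0$. We assume $L_0\ge L_1R$, so that $L_0$ plays the role of their sensitivity $L_0+L_1D$, where $D$ is the diameter of the box. The row bound forces $\mu\le L_1/\sqrt d$, and we assume $\mu\le L_1/(2\sqrt d)$.

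By translating and rescaling, we take
\[
x_0=0,\qquad L_1=R=1,\qquad L_0\ge1
\]
in the rest of the paper.

\subsection{Threat Model and DP}
A protocol consists of finitely many rounds of messages. A client's message depends on its own records, its own randomness and earlier messages. The adversary sees the whole transcript $\cT$, including public randomness and the output $\hat x$.

\begin{definition}[Bun \& Steinke 2016]
A protocol is $\rho$-zero-concentrated DP ($\rho$-zCDP) if, for any two datasets differing in one record, the laws $P,Q$ of $\cT$ have R\'enyi divergences $D_a(P\|Q)\le a\rho$ for all $a>1$.
\end{definition}

It is $(\varepsilon,\delta)$-DP if instead $P(\mathcal O)\le e^\varepsilon Q(\mathcal O)+\delta$ for all events $\mathcal O$. Privacy is required for all datasets, admissible or not.

\begin{lemma}[Bun \& Steinke 2016]\label{lem:zcdp}
Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. The parameters $\rho$ add under adaptive composition. If a $\rho$-zCDP protocol is run on datasets differing in $j$ records, then $\KL(P\|Q)\le j^2\rho$. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
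\end{lemma}

\subsection{Problem Statement}
Fix $\varepsilon\in(0,1]$, put $N=\varepsilon m\sqrt n$, and define
\[
\cM=\inf_{\varepsilon^2\text{-zCDP protocols}}\ \ \sup_{\text{admissible datasets}}\ \E[f(\hat x)]-f(x^*).
\]
Let $\cM_\delta$ be the same quantity for $(\varepsilon,\delta)$-DP protocols. We address three questions.
\begin{itemize}
\item[(a)] When does sparsification reduce the privacy error, and how many coordinates should be trained?
\item[(b)] Can Hessians be used to improve the final accuracy, and not only the iteration count?
\item[(c)] What is $\cM$?
\end{itemize}

\section{Main Algorithm}\label{sec:alg}
All access to the data goes through one primitive, $\Avg(\varphi,B,J)$. The server announces a map $\varphi$ on records with $\|\varphi(\zeta)\|\le B$. Each client uploads the mean of $\varphi$ over its records plus Gaussian noise of variance $2JB^2/(\varepsilon m)^2$ per coordinate. The server averages the uploads. The result is the global mean of $\varphi$ plus noise of variance $2JB^2/N^2$ per coordinate.

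\begin{definition}
For $k\in[d]$, put $p=k/d$. A \emph{$k$-mask} is a public random set $S\subseteq[d]$ containing each coordinate independently with probability $p$. We identify $\R^S$ with the vectors supported on $S$, and put $\cY_S=\{y\in\R^S:\|y\|\le2\}$.
\end{definition}

Algorithm~\ref{alg:one} optimizes over the sparse models $x=y/\sqrt p$ with $y\in\cY_S$. It accepts a substitute $c(\zeta)$ for each initial gradient $\nabla l(0,\zeta)$. The map $\mathrm{clip}$ is the projection onto the ball of radius $340$.

\begin{algorithm}[t]
\caption{MaskedSolver}\label{alg:one}
\begin{algorithmic}[1]
\State Input: $k\in[d]$, $G\ge1$, and a map $c$ with $\|c(\zeta)\|_\infty\le G/\sqrt d$.
\State Draw a $k$-mask $S$. Set $y_0=0$, $T=\lceil N^2/k\rceil$, $B=G\sqrt{|S|/k}+340$.
\State Set $\eta=2B^{-1}\big(T+4T^2|S|/N^2\big)^{-1/2}$.
\For{$t=0,\dots,T-1$}
\State $\varphi_t(\zeta)=P_Sc(\zeta)/\sqrt p+\mathrm{clip}\big(P_S[\nabla l(y_t/\sqrt p,\zeta)-\nabla l(0,\zeta)]/\sqrt p\big)\in\R^S$
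\State $y_{t+1}=\Pi_{\cY_S}\big[y_t-\eta\,\Avg(\varphi_t,B,2T)\big]$
\EndFor
\State Return $\hat x=\frac1{T\sqrt p}\sum_{t<T}y_t$.
\end{algorithmic}
\end{algorithm}

The obvious input is $c(\zeta)=\nabla l(0,\zeta)$ with $G=L_0$. However, only the mean of $c$ affects the objective. If $v$ approximately solves the Newton equation $\nabla^2f(0)v=-\nabla f(0)$, then the vectors $-\nabla^2l(0,\zeta)v$ have nearly the right mean, and their size does not involve $L_0$. Algorithm~\ref{alg:two} finds a sparse solution $v=\bar y/\sqrt p$ by reading one row of the equation per round.

\begin{algorithm}[t]
\caption{SparseNewton}\label{alg:two}
\begin{algorithmic}[1]
\State Set $k=\lceil N/L_0\rceil$ and draw a $k$-mask $S$.
\State Set $y_0=0$, $Q=2\Lambda(1+8k|S|/N^2)$ and $\eta=1/(2Q)$.
\State For each record, let $\tilde H(\zeta)$ be $\nabla^2l(0,\zeta)$ with all entries of magnitude above $\sqrt k/d$ set to zero.
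\State Let $A(\zeta)$ be $\tilde H(\zeta)P_S/\sqrt p$ with all rows of norm above $\sqrt{2\Lambda/d}$ set to zero.
\For{$t=0,\dots,k-1$}
\State The server draws $j\in[d]$ uniformly.
\State $a_t=\Avg\big(\zeta\mapsto\sqrt d\,[A(\zeta)]_j,\ \sqrt{2\Lambda},\ 4k\big)\in\R^S$
\State $r_t=\Avg\big(\zeta\mapsto\sqrt d\,[A(\zeta)y_t+\nabla l(0,\zeta)]_j,\ L_0+3\sqrt\Lambda,\ 4k\big)\in\R$
\State $y_{t+1}=\Pi_{\cY_S}[y_t-\eta r_ta_t]$
\EndFor
\State Return the map $c(\zeta)=-A(\zeta)\bar y$, where $\bar y=\frac1k\sum_{t<k}y_t$.
\end{algorithmic}
\end{algorithm}

We call Algorithm~\ref{alg:one} with the obvious input the \emph{first-order protocol}. The \emph{second-order protocol} runs Algorithm~\ref{alg:two} and passes its output to Algorithm~\ref{alg:one}, with $G=3\sqrt\Lambda$ and an independent mask. The vectors $c(\zeta)$ stay with the clients.

\begin{remark}
The low sensitivity of gradient differences is a familiar tool in private variance reduction (Arora et al.\ 2023). Those methods still release a full gradient at an anchor point, with error of order $L_0\sqrt d/N$. Algorithm~\ref{alg:two} avoids this release. It reads at most $\lceil N/L_0\rceil$ entries of $\nabla f(0)$ and lets the Hessians supply the rest.
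\end{remark}

\section{Privacy Analysis}\label{sec:dp}
Each mask is fixed before the computation that uses it, as in Hu et al.\ (2021). Every upload is therefore an ordinary Gaussian mechanism.

\begin{theorem}\label{thm:dp}
Both protocols are $\varepsilon^2$-zCDP. The guarantee for a client holds even if the server and all other clients pool their information.
\end{theorem}
\begin{proof}
Every announced norm bound holds for every record. In Algorithm~\ref{alg:one}, $\|P_Sc(\zeta)\|/\sqrt p\le G\sqrt{|S|/k}$. In Algorithm~\ref{alg:two}, $\sqrt d\,|[A(\zeta)y]_j|\le2\sqrt{2\Lambda}\le3\sqrt\Lambda$ for $y\in\cY_S$, which also justifies $G=3\sqrt\Lambda$. Given all earlier messages, a client's upload in $\Avg(\varphi,B,J)$ thus has sensitivity $2B/m$ and is $(\varepsilon^2/J)$-zCDP. Each algorithm makes $J/2$ calls, so each spends $\varepsilon^2/2$ by Lemma~\ref{lem:zcdp}. Only the client's own noise was used.
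\end{proof}

\section{Convergence Analysis}\label{sec:conv}
The iterates of Algorithm~\ref{alg:one} depend on the mask and may have norm $2\sqrt{d/k}$. We first show that clipping is nevertheless almost never active.

\begin{lemma}\label{lem:clip}
Let $\min\{d,\Lambda^2\sqrt d\}\le k\le d$ and fix a record $\zeta$. With probability at least $1-d^{-3}$, a $k$-mask satisfies
\[
\|P_S[\nabla l(y/\sqrt p,\zeta)-\nabla l(0,\zeta)]\|\le340\sqrt p\qquad\text{for all }y\in\cY_S .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:clip}.\end{proof}

Write $\bar c$ for the mean of $c(\zeta)$ over the dataset.

\begin{lemma}\label{lem:alg}
Let the dataset be admissible.
\begin{itemize}
\item[1)] If $\min\{d,\Lambda^2\sqrt d\}\le k\le d$, then Algorithm~\ref{alg:one} satisfies
\begin{equation}\label{eq:solver}
\E[f(\hat x)]-f(x^*)\le O\Big(\frac{\sqrt{\Lambda d}}{k}+\frac{G\sqrt k}{N}\Big)+4\|\bar c-\nabla f(0)\| .
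\end{equation}
\item[2)] If $L_0\le N\le L_0d$, then Algorithm~\ref{alg:two} satisfies
\[
\E\|\bar c-\nabla f(0)\|=O\big(\sqrt{\Lambda L_0/N}+L_2\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

In \eqref{eq:solver} the privacy error depends on $k$ and not on $d$. The price is an approximation error of order $\sqrt d/k$. Balancing the two gives the upper bound.

\begin{theorem}\label{thm:upper}
We have $\cM=O(\Lambda^{3/2}\cE^*)$. If $N\le L_0d$ and $\cE^*<1$, this is attained by the first-order or the second-order protocol, with $k=\min\{d,\lceil\Lambda^2\sqrt d/\cE^*\rceil\}$ in Algorithm~\ref{alg:one}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}
This $k$ is optimal up to logarithms, even for non-private methods that choose the support from the data. Let $u=(1,\dots,1)/\sqrt d$, and let every loss be $\frac14(\ip ux-1)^2+\|x\|^2/(4\sqrt d)$. The dataset is admissible and $f(x^*)\le1/(4\sqrt d)$. If $x$ has $k$ nonzero entries, then $\ip ux^2\le k\|x\|^2/d$, so $f(x)\ge\sqrt d/(4k+4\sqrt d)$. An excess loss of $\alpha\in[d^{-1/2},1/10]$ therefore requires $k\ge\sqrt d/(10\alpha)$.
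\end{remark}

\section{Optimality Analysis}\label{sec:lower}
The lower bounds allow any number of rounds and messages of any length. In this section $d$ exceeds a sufficiently large absolute constant.

\begin{theorem}\label{thm:quad}
Let $\delta\le\varepsilon^2/(nmd)$. Already for quadratic losses, both $\cM$ and $\cM_\delta$ are
\[
\Omega(\cE_0)\quad\text{if }N\ge L_0d,\qquad
\Omega\Big(\min\Big\{1,\ \sqrt{\frac{L_0}N}+\Big(\frac{\sqrt d}{N^2}\Big)^{1/3}\Big\}\Big)\quad\text{if }N\le L_0d .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:quad}.\end{proof}

The term $L_2$ in $\cE_2$ is the error of a single Newton step, and one might hope to remove it by taking more steps. The next theorem rules this out.

\begin{theorem}\label{thm:nonquad}
If $N\le L_0d$, then $\cM=\Omega(\Lambda^{-3}\min\{1,L_2,\cE_1\})$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:nonquad}.\end{proof}

For $N\le L_0d$, the number $\cE^*$ is at most the sum of the two minima in these theorems. Together with Theorem~\ref{thm:upper} and Lemma~\ref{lem:zcdp}, this answers question (c).

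\begin{corollary}
We have $\Omega(\Lambda^{-3}\cE^*)\le\cM\le O(\Lambda^{3/2}\cE^*)$. If $L_2=0$ and $0<\delta\le\varepsilon^2/(nmd)$, then $\cM_\delta$ also equals $\cE^*$ up to powers of $\log(1/\delta)$.
\end{corollary}

\begin{remark}
Up to logarithms, the effective sample size needed for excess loss $\alpha$, with $d^{-1/2}\ll\alpha\ll1$, is
\[
\frac{L_0}{\alpha^2}+\frac{d^{1/4}}{\alpha^{3/2}}\quad\text{if }\alpha\gg L_2,\qquad\qquad
\frac{L_0\,d^{1/4}}{\alpha^{3/2}}\quad\text{if }\alpha\ll L_2 .
\]
The constant of the cubic regularizer therefore governs the amount of data required, which can jump by a factor of nearly $d^{1/4}$ as $\alpha$ crosses $L_2$. Once $N\ge L_0d$, the classical rate $\cE_0$ is optimal, and no sparsifier can gain a factor $k/d$ over it.
\end{remark}

\begin{remark}
It is essential that the output may be much longer than $x^*$. If $\|\hat x\|\le1$ is enforced, the second construction of Appendix~\ref{app:quad} applies with $\varrho=1$ and $q=\min\{1,c\sqrt d/N\}$. It gives the lower bound $\Omega(\min\{1,\sqrt d/N\})$ whenever $N/d$ is below a small constant.
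\end{remark}

\section{Conclusion and Future Work}\label{sec:end}
The row bound of Huo et al.\ changes the optimal accuracy of private learning. At errors above $L_1R^2/\sqrt d$, a fixed random mask improves on the classical rate. At errors that also exceed $L_2R^3$, a sparsified Newton step separates the cost of large gradients from the cost of dimension. Under zCDP, no protocol improves on these guarantees by more than logarithmic factors.

Theorem~\ref{thm:nonquad} uses group privacy, and we do not know whether it holds under $(\varepsilon,\delta)$-DP. Active box constraints and the optimal number of rounds are also left open.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Arora, R., Bassily, R., Guzm\'an, C., Menart, M. \& Ullah, E. (2022), Differentially private generalized linear models revisited, \emph{NeurIPS}.
\item Arora, R., Bassily, R., Gonz\'alez, T., Guzm\'an, C., Menart, M. \& Ullah, E. (2023), Faster rates of convergence to stationary points in differentially private optimization, \emph{ICML}.
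\item Auddy, A., Peng, X. \& Paul, S. (2026), Statistical limits and efficient algorithms for differentially private federated learning, arXiv:2605.18656.
\item Bassily, R., Smith, A. \& Thakurta, A. (2014), Private empirical risk minimization: Efficient algorithms and tight error bounds, \emph{FOCS}.
\item Bun, M. \& Steinke, T. (2016), Concentrated differential privacy: Simplifications, extensions, and lower bounds, \emph{TCC}.
\item Cai, T. T., Chakraborty, A. \& Vuursteen, L. (2024), Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints, arXiv:2406.06755.
\item Dwork, C., Smith, A., Steinke, T., Ullman, J. \& Vadhan, S. (2015), Robust traceability from trace amounts, \emph{FOCS}.
\item Ganesh, A., Haghifam, M., Steinke, T. \& Thakurta, A. (2023), Faster differentially private convex optimization via second-order methods, \emph{NeurIPS}.
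\item Hu, R., Gong, Y. \& Guo, Y. (2021), Federated learning with sparsification-amplified privacy and adaptive optimization, \emph{IJCAI}.
\item Huo, W., Liu, C., Ding, K., Johansson, K. H. \& Shi, L. (2024), Federated cubic regularized Newton learning with sparsification-amplified differential privacy, arXiv:2408.04315.
\item Koskela, A., Kulkarni, T. \& Raninen, E. (2026), Federated differentially private optimization via low-rank preconditioning, arXiv:2610.31069.
\item Lacoste-Julien, S., Schmidt, M. \& Bach, F. (2012), A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method, arXiv:1212.2002.
\item Li, X., Liu, D., Hashimoto, T., Inan, H., Kulkarni, J., Lee, Y. T. \& Thakurta, A. (2022), When does differentially private learning not suffer in high dimensions?, \emph{NeurIPS}.
\item Lowy, A. \& Razaviyayn, M. (2023), Private federated learning without a trusted server: Optimal algorithms for convex losses, \emph{ICLR}.
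\item Ma, Y.-A., Marinov, T. V. \& Zhang, T. (2022), Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization, arXiv:2206.01836.
\item Shalev-Shwartz, S., Srebro, N. \& Zhang, T. (2010), Trading accuracy for sparsity in optimization problems with sparsity constraints, \emph{SIAM J. Optim.} 20(6).
\item Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge University Press.
\item Zhang, H. \& Xie, F. (2026), When do fewer coordinates suffice in DP-SGD?, arXiv:2606.04375.
\item Zhang, L., Li, B., Thekumparampil, K. K., Oh, S. \& He, N. (2024), DPZero: Private fine-tuning of language models without backpropagation, \emph{ICML}.
\item Zhang, T. (2002), Covering number bounds of certain regularized linear function classes, \emph{JMLR} 2.
\item Zhu, J. \& Blaschko, M. B. (2021), Improving differentially private SGD via randomly sparsified gradients, arXiv:2112.00845.
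\end{list}}

\appendix
\section*{Appendix}
\section{Supporting Lemmas}
Call a symmetric matrix \emph{row-bounded} if its rows have norm at most $1/\sqrt d$. Averages of such matrices are row-bounded. A row-bounded $H$ satisfies $\|H\|\le\|H\|_F\le1$ and $H_{jj}\le1/\sqrt d$. If $x$ has at most $s$ nonzero entries, then $\|Hx\|\le\|x\|_1/\sqrt d\le\sqrt{s/d}\,\|x\|$.

We use the following Chernoff bound. If $X_j\in[0,b]$ are independent and $\sum_j\E X_j\le a$, then $\E\exp(\sum_jX_j/b)\le e^{2a/b}$, so
\begin{equation}\label{eq:chernoff}
\PP\Big\{\sum_jX_j\ge2a+bt\Big\}\le e^{-t}.
\end{equation}

The next lemma is a version of Maurey's sampling argument; compare Shalev-Shwartz et al.\ (2010).

\begin{lemma}\label{lem:maurey}
Let the dataset be admissible and let $S$ be a $k$-mask. Obtain $\bar x$ from $x^*$ by zeroing the entries whose square exceeds $p/\Lambda$, and put $y^\circ=P_S\bar x/\sqrt p$. Then
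\begin{itemize}
\item[1)] $\PP\{y^\circ\notin\cY_S\}\le e^{-\Lambda}$;
\item[2)] $\|H(\bar x-x^*)\|\le\sqrt{\Lambda/k}$ for every row-bounded $H$;
\item[3)] $\E f(y^\circ/\sqrt p)-f(x^*)\le\sqrt{\Lambda d}/k$.
\end{itemize}
\end{lemma}
\begin{proof}
Part 1) is \eqref{eq:chernoff} for $\|y^\circ\|^2$, with $a=1$, $b=1/\Lambda$ and $t=\Lambda$. Part 2) holds because at most $\Lambda/p$ entries are zeroed.

Since $\nabla f(x^*)=0$, part 2) and Taylor's formula give $f(\bar x)-f(x^*)\le\frac12\sqrt{\Lambda/k}$. The entries of $y^\circ/\sqrt p$ are independent, with means $[\bar x]_j$ and variances at most $[\bar x]_j^2/p$. Replace the entries of $\bar x$ by them one at a time. The linear terms have mean zero and $\partial_{jj}f\le1/\sqrt d$, so the total expected increase is at most $1/(2p\sqrt d)=\sqrt d/(2k)$. As $k\le d$, part 3) follows.
\end{proof}

Each lower bound uses finitely many datasets. Grouping the conditional densities of the messages by sender shows that, with respect to a common measure, $\cT$ has a density of the form
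\begin{equation}\label{eq:factor}
\prod_{i=1}^n\pi_i\big(\cT;\zeta_i^{(1)},\dots,\zeta_i^{(m)}\big).
\end{equation}
In particular, independent client datasets remain independent given $\cT$.

For $r\le d$ and $q\in[1/(nm),1]$, consider the following random labels. Draw $\theta$ uniformly from $[-1,1]^r$. Given $\theta$, each record is independently \emph{active} with probability $q$. An active record has a label $w\in\{\pm1\}^r$ with independent entries and mean $\theta$. Let $M$ be the number of active records, and let $Y$ be the sum of their labels divided by $qnm$. Since $\E M^2\le2(qnm)^2$, we have $\E\|Y\|^2\le2r$.

The next lemma adapts the tracing method of Dwork et al.\ (2015) and its federated Fisher-information form (Cai et al.\ 2024).

\begin{lemma}\label{lem:trace}
Suppose that each record is a fixed function of its activity and label. Let the protocol be $\varepsilon^2$-zCDP, or $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon^2/(nmd)$. Then every $v=v(\cT)$ with $\|v\|\le1$ satisfies $\E\ip Yv\le13(1+qN)$.
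\end{lemma}
\begin{proof}
First fix $\theta$. Let $Z_i$ be the sum of $w-\theta$ over the active records of client $i$. Put $z_i=\E[Z_i\mid\cT,\theta]$ and $V_i=\E\|z_i\|^2=\E\ip{Z_i}{z_i}$.

Let $Q$ be the law of $\cT$, and let $P_w$ be its law given that a particular record of client $i$ is active with label $w$. These are mixtures over neighboring datasets. The variable $X_w=\ip{w-\theta}{z_i}$ satisfies $|X_w|\le4mr$, and we claim that
\[
\E_{P_w}X_w-\E_QX_w\le3\varepsilon(\E_QX_w^2)^{1/2}+8\delta mr .
\]
Under zCDP this holds with $\delta=0$ by Cauchy--Schwarz, because joint convexity gives $\chi^2(P_w\|Q)\le e^{2\varepsilon^2}-1\le7\varepsilon^2$. Under $(\varepsilon,\delta)$-DP, treating the positive and negative parts of $X_w$ separately bounds the left side by $(e^\varepsilon-1)\E_Q|X_w|+2\delta\sup|X_w|$.

Averaged over $w$, the quantity $\E_QX_w$ is zero and $\E_QX_w^2$ is at most $V_i$. Summing over the $m$ records and using $\delta r\le\varepsilon^2q$, we get
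\[
V_i\le3mq\varepsilon\sqrt{V_i}+8(mq\varepsilon)^2,\qquad\text{so}\qquad V_i\le25(mq\varepsilon)^2 .
\]
By \eqref{eq:factor}, $\E\ip{z_i}{z_{i'}}=\E\ip{Z_i}{Z_{i'}}=0$ for $i\ne i'$. Hence $Z=\sum_iZ_i$ satisfies
\begin{equation}\label{eq:score}
\E\big\|\E[Z\mid\cT,\theta]\big\|^2\le25(qN)^2 .
\end{equation}

Now let $\theta$ vary, and put $F_j(\theta)=\E[[v]_j\ip v\theta\mid\theta]$. Differentiating the likelihood of the labels gives
\[
(1-\theta_j^2)\,\partial_jF_j=\E\big[[Z]_j[v]_j\ip v\theta+(1-\theta_j^2)[v]_j^2\ \big|\ \theta\big].
\]
By integration by parts, the left side has mean $2\E[\theta_jF_j]$. Sum over $j$ and put $W^2=\E\ip v\theta^2$. Then \eqref{eq:score} gives $2W^2\le5qNW+1$, so $W\le1+5qN$. Finally, $Y=(Z+M\theta)/(qnm)$ and $qnm\ge1$. Therefore $\E\ip Yv\le5qN+\sqrt2W\le13(1+qN)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:clip}}\label{app:clip}
For $k=d$ the claim follows from $\|\nabla^2l\|\le1$, so let $k\ge\Lambda^2\sqrt d$. We cover the possible gradients by means of a greedy descent, in the spirit of the mistake-bound covers of Zhang (2002).

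Put $F(x)=l(x,\zeta)-l(0,\zeta)-\ip{\nabla l(0,\zeta)}x\ge0$ and $U=\{2^{-i}:0\le i\le\lceil\log_2d\rceil\}$. Note that $|U|\le\Lambda$. For $u\in U$ and $z\in\mathbb Z^d$, define the deterministic set
\[
I(u,z)=\{j:|\partial_jF(u\sqrt d\,z)|>2u\}.
\]
It is empty for $z=0$, and at most $(2d)^s$ points have $\|z\|_1=s$. By \eqref{eq:chernoff} and a union bound,
\begin{equation}\label{eq:count}
|S\cap I(u,z)|\le2p|I(u,z)|+\Lambda\|z\|_1\qquad\text{for all }u,z,
\end{equation}
except with probability $\Lambda\sum_{s\ge1}(2de^{-\Lambda})^s\le d^{-3}$. Assume \eqref{eq:count}.

Fix $y\in\cY_S$, and put $x=y/\sqrt p$, $w=\nabla F(x)$ and $t=\ip wx$. We have $w=Hx$ for a row-bounded $H\succeq0$. Hence $\|w\|^2\le t$ and $\|w\|_\infty\le2/\sqrt k\le2$.

The function $D(x')=F(x')-F(x)-\ip w{x'-x}$ is nonnegative, and $D(0)\le t$. Fix $u\in U$ and start at $x'=0$. While some $|\partial_jD(x')|$ exceeds $u$, move coordinate $j$ by $u\sqrt d$ in the descent direction. Since $\partial_{jj}D\le1/\sqrt d$, each move lowers $D$ by at least $u^2\sqrt d/2$. The process therefore stops at a point $u\sqrt d\,z$ with
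\[
\|z\|_1\le\frac{2t}{u^2\sqrt d},\qquad\|\nabla F(u\sqrt d\,z)-w\|_\infty\le u .
\]
Thus $\{j:|[w]_j|>3u\}\subseteq I(u,z)\subseteq\{j:|[w]_j|>u\}$, and \eqref{eq:count} gives
\[
u^2\,\#\{j\in S:|[w]_j|>3u\}\le2pu^2\,\#\{j:|[w]_j|>u\}+2\Lambda t/\sqrt d .
\]

Every entry of $w$ either has magnitude at most $3/d$, or has magnitude in $(3u,6u]$ for some $u\in U$. Also, the sum of $u^2$ over $u\in U$ with $u<|[w]_j|$ is at most $\frac43[w]_j^2$. Summing over $u$,
\[
\|P_Sw\|^2\le9/d+96p\|w\|^2+72\Lambda^2t/\sqrt d\le p(9+168t).
\]
Put $X=\|P_Sw\|/\sqrt p$. Since $x$ is supported on $S$, we have $t\le2X$. Hence $X^2\le9+336X$, and $X\le340$.\qed

\section{Proof of Lemma~\ref{lem:alg}}\label{app:alg}
In each part, take $y^\circ$ from Lemma~\ref{lem:maurey} for the relevant mask. Let $y^\dagger=y^\circ$ if $y^\circ\in\cY_S$, and $y^\dagger=0$ otherwise. Admissibility gives $f(0)-f(x^*)\le1/2$ and $\|\nabla f(0)\|\le1$.

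\textbf{Part 1).} Condition on $S$, and put $\phi(y)=f(y/\sqrt p)$ on $\R^S$. The direction used at step $t$ has second moment at most $B^2(1+4T|S|/N^2)$.

Let $\nu$ be the fraction of records for which the event of Lemma~\ref{lem:clip} fails, so that $\E\nu\le d^{-3}$. A vector passed to $\mathrm{clip}$ has norm at most $2/p\le2d$. Hence the conditional mean of the direction differs from $\nabla\phi(y_t)$ by at most
\[
b=\|P_S(\bar c-\nabla f(0))\|/\sqrt p+2d\nu .
\]
Expand $\|y_{t+1}-y^\dagger\|^2$, and use convexity of $\phi$ and $\|y_t-y^\dagger\|\le4$. Summing over $t$ gives
\[
\E[f(\hat x)\mid S]-\phi(y^\dagger)\le\frac2{\eta T}+\frac{\eta B^2}2\Big(1+\frac{4T|S|}{N^2}\Big)+4b\le\frac{2B\sqrt{k+4|S|}}N+4b .
\]
Now average over $S$. Since $\E|S|=k$, the first term has mean $O(G\sqrt k/N)$. Also $\E b\le\|\bar c-\nabla f(0)\|+2d^{-2}$. Lemma~\ref{lem:maurey} gives $\E\phi(y^\dagger)-f(x^*)\le\sqrt{\Lambda d}/k+e^{-\Lambda}$. This proves \eqref{eq:solver}.

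\textbf{Part 2).} Here $k\le d$ and $N/L_0\le k\le2N/L_0$. Let $A$ and $\tilde H$ be the dataset means of $A(\zeta)$ and $\tilde H(\zeta)$. Put $H=\nabla^2f(0)$, $g=\nabla f(0)$ and $F(y)=\|Ay+g\|^2$. Then $\|\bar c-g\|^2=F(\bar y)$.

We first bound $F(y^\dagger)$, using
\[
Ay^\circ+g=\Big(A-\frac{\tilde HP_S}{\sqrt p}\Big)y^\circ+\tilde H\Big(\frac{P_S\bar x}p-\bar x\Big)+(\tilde H-H)\bar x+H(\bar x-x^*)+(Hx^*+g).
\]
The five terms are bounded in order.
\begin{itemize}
\item For each record, $d\,\|[\tilde H(\zeta)P_S/\sqrt p]_j\|^2$ is a sum of independent terms in $[0,1]$ with total mean at most $1$. By \eqref{eq:chernoff}, some row is zeroed with probability at most $de^{-\Lambda}$. The zeroed part has squared norm at most $1/p\le d$. By Jensen's inequality, $\E\|A-\tilde HP_S/\sqrt p\|^2\le d^2e^{-\Lambda}$.
\item The matrix $\tilde H$ is row-bounded. By independence, the second term has mean square at most $1/(pd)=1/k$.
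\item Each row of $\nabla^2l(0,\zeta)-\tilde H(\zeta)$ has $\ell_1$ norm at most $(1/d)/(\sqrt k/d)=1/\sqrt k$. The matrix is symmetric, so $\|\tilde H-H\|\le1/\sqrt k$.
\item The fourth term has norm at most $\sqrt{\Lambda/k}$ by Lemma~\ref{lem:maurey}.
\item The last term has norm at most $L_2/2$, since $\nabla f(x^*)=0$.
\end{itemize}
The event $y^\circ\notin\cY_S$ contributes at most $e^{-\Lambda}$. Therefore
\begin{equation}\label{eq:comp}
\E F(y^\dagger)=O(\Lambda/k+L_2^2).
\end{equation}

Next condition on $S$ and $y_t$. The noises in $a_t$ and $r_t$ are independent. Their variances per coordinate are $16k\Lambda/N^2$ and
\[
\sigma^2=8k(L_0+3\sqrt\Lambda)^2/N^2=O(\Lambda/k).
\]
Averaging over the noises and the row $j$,
\begin{align*}
\E\ip{r_ta_t}{y_t-y^\dagger}&=\ip{Ay_t+g}{A(y_t-y^\dagger)}\ge\tfrac12\big(F(y_t)-F(y^\dagger)\big),\\
\E\|r_ta_t\|^2&\le Q\big(F(y_t)+\sigma^2\big).
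\end{align*}
Since $\eta Q=1/2$, it follows that
\[
\E\|y_{t+1}-y^\dagger\|^2\le\|y_t-y^\dagger\|^2-\tfrac\eta2F(y_t)+\eta F(y^\dagger)+\tfrac\eta2\sigma^2 .
\]
Summing and using convexity gives $\E[F(\bar y)\mid S]\le16Q/k+2F(y^\dagger)+\sigma^2$. Finally, $\E Q=2\Lambda(1+8k^2/N^2)=O(\Lambda)$. With \eqref{eq:comp}, we obtain $\E F(\bar y)=O(\Lambda L_0/N+L_2^2)$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Returning $0$ has excess loss at most $1/2$.

The bound $O(\cE_0)$ is classical. On the unit ball all record gradients have norm at most $2L_0$. Run $T=\lceil N^2/d\rceil$ projected gradient steps there, with directions $\Avg(\nabla l(x_t,\cdot),2L_0,T)$. This is $\varepsilon^2$-zCDP, and the directions are unbiased with second moment at most $V=4L_0^2(1+2Td/N^2)$. Projected stochastic gradient descent with averaging has error at most $\sqrt{V/T}$. Under strong convexity, the step sizes and weights of Lacoste-Julien et al.\ (2012) give error at most $2V/(\mu(T+1))$. Since $V/T=O(L_0^2d/N^2)$, the better of the two is $O(\cE_0)$.

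If $N\ge L_0d$, then $L_0\sqrt d/N\le\min\{\cE_1,\sqrt{L_0/N}\}$, and we are done.

Now let $N\le L_0d$ and $\cE^*<1$. Since $\mu\le1/\sqrt d$, we have $\cE_0=L_0\sqrt d/N\ge\cE_1$. Thus $\cE^*=\min\{\cE_1,\cE_2\}\ge1/\sqrt d$. For the stated $k$, we have $\sqrt d/k\le\cE^*$ and
\[
\frac{G\sqrt k}N=O\bigg(\Lambda\sqrt{\frac{G^2\sqrt d}{N^2\cE^*}}\bigg).
\]

If $\cE^*=\cE_1$, use the first-order protocol. Then $\bar c=\nabla f(0)$ and $G^2\sqrt d/N^2=(\cE^*)^3$, so \eqref{eq:solver} is $O(\Lambda\cE^*)$.

If $\cE^*=\cE_2$, then $N\ge L_0$, and we use the second-order protocol. Now $G^2\sqrt d/N^2\le9\Lambda(\cE^*)^3$. Apply \eqref{eq:solver} conditionally on the run of Algorithm~\ref{alg:two}, and then part 2) of Lemma~\ref{lem:alg}. The result is $O(\Lambda^{3/2}\cE^*)$.\qed

\section{Proof of Theorem~\ref{thm:quad}}\label{app:quad}
Both constructions use the labels of Lemma~\ref{lem:trace}. In each, $\nabla f(0)=-aU^\top Y$ for a scalar $a>0$ and a fixed matrix $U\in\R^{r\times d}$. We will find an event $\cG$, determined by $\theta$ and the data, on which
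\begin{itemize}
\item the dataset is admissible and $f(0)-f(x^*)\ge\Delta$;
\item $f(x)\ge f(0)$ whenever $\|Ux\|>\varrho$.
\end{itemize}
Let $v=U\hat x/\varrho$ if $\|U\hat x\|\le\varrho$, and $v=0$ otherwise. By convexity, $f(\hat x)-f(x^*)\ge\Delta-a\varrho\ip Yv$ on $\cG$. Lemma~\ref{lem:trace} and $\E\|Y\|^2\le2r$ then show that the worst-case excess loss is at least
\begin{equation}\label{eq:generic}
\Delta\,\PP\{\cG\}-a\varrho\Big(13(1+qN)+\sqrt{2r\,\PP\{\cG^c\}}\Big).
\end{equation}

Below, $c$ is a small absolute constant, and $r$ exceeds a constant $r_0$ chosen after $c$. We use two facts repeatedly. First, $qnm\ge qN$, and $M=nm$ when $q=1$. Second, $\|\theta\|\ge\sqrt r/2$ except with probability $e^{-\Omega(r)}$.

\textbf{Construction I: large gradients in known directions.}
Let $r_0\le r\le d$ and $0<\lambda\le1/(3\sqrt r)$, and put $\lambda'=\lambda+\mu$. Let the rows of $U$ be the normalized indicators of $r$ disjoint blocks of size $\lfloor d/r\rfloor$. Set
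\[
q=\min\{1,c\sqrt r/N\},\qquad\gamma=\tfrac12\min\{L_0,\lambda'/q\}.
\]
Every record has the loss $\frac\lambda2\|Ux\|^2+\frac\mu2\|x\|^2$, and an active record has the additional term $-\gamma\ip w{Ux}/\sqrt r$. Gradient entries at $0$ are at most $\gamma\sqrt{2/d}$. Hessian rows have norm at most $\lambda\sqrt{2r/d}+\mu\le1/\sqrt d$. So Assumption~\ref{ass} holds, and $a=\gamma q/\sqrt r$.

Let $\cG=\{\sqrt r/8\le\|Y\|\le2\sqrt r\}$. Given $\theta$ and $M$, the component of the label sum along $\theta$ has mean $M\|\theta\|$ and variance at most $M$. Chebyshev's inequality for this component and for $M$ shows that $\PP\{\cG^c\}=O(1/(c\sqrt r))$.

On $\cG$, the minimizer $aU^\top Y/\lambda'$ has norm at most $2\gamma q/\lambda'\le1$. We may take $\Delta=\gamma^2q^2/(128\lambda')$ and $\varrho=4\gamma q/\lambda'$. Then $a\varrho=512\Delta/\sqrt r$, so \eqref{eq:generic} is at least $\Delta/2$ for small $c$ and large $r_0$. Since $\lambda'\le1\le L_0$, this gives the lower bound
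\begin{equation}\label{eq:I}
\Omega\Big(\min\Big\{\lambda',\frac{L_0^2r}{\lambda'N^2}\Big\}\Big).
\end{equation}

If $N\ge L_0d$, take $r=d$ and $\lambda=L_0\sqrt d/(3N)$. Then \eqref{eq:I} is $\Omega(\cE_0)$. If $N\le L_0d$, take $r=\max\{r_0,\lfloor N/L_0\rfloor\}$ and $\lambda=1/(3\sqrt r)$. Then $\lambda'=\Theta(1/\sqrt r)$, and \eqref{eq:I} is $\Omega(\min\{1,\sqrt{L_0/N}\})$. In particular it is $\Omega(1/\sqrt d)$.

\textbf{Construction II: curvature in a hidden direction.}
Let $N\le L_0d$, and set
\[
r=d,\qquad U=I_d,\qquad\beta=\frac1{2\sqrt d},\qquad q=\min\{1,c(\sqrt d/N^2)^{1/3}\}.
\]
It remains to prove a lower bound $\Omega(q)$. By Construction I we may assume $q\ge128\beta$.

Every record has the loss $\frac\beta2\|x\|^2$, and an active record has the additional term $\frac14(\ip wx/\sqrt d-\frac14)^2$. Assumption~\ref{ass} holds, and $a=q/(8\sqrt d)$. Let $\cG$ be the event that
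\[
\frac q2\le\frac M{nm}\le2q,\qquad\|\theta\|\ge\frac{\sqrt d}2,\qquad\frac1{nm}\sum_{\rm active}\frac{\ip{w-\theta}\theta^2}{\|\theta\|^4}\le\beta .
\]
If $q<1$, then $qnm\ge qN\ge c^{3/2}d^{1/4}$. So the first condition fails with probability at most $1/d$ for large $d$. Given the second condition, each summand in the third has second moment $O(d^{-2})$. By Jensen's and Markov's inequalities, the third then fails with probability $O(d^{-2}\beta^{-2})$. Hence $\PP\{\cG^c\}=O(1/d)$.

On $\cG$, the point $x_\theta=\sqrt d\,\theta/(4\|\theta\|^2)$ has norm at most $1/2$, and $f(x_\theta)\le\beta/64+\beta/8$. Therefore $\frac\beta2\|x^*\|^2\le f(x^*)\le\frac\beta2$, and the dataset is admissible. Also $q/128\le f(0)\le q/32$. We may thus take $\Delta=q/256$ and $\varrho=\frac14\sqrt{q/\beta}$. The subtracted term in \eqref{eq:generic} is
\[
O\big(q^{3/2}d^{-1/4}(1+qN)\big)=O\big(q(d^{-1/4}+c^{3/2})\big).
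\]
For small $c$ and large $d$, the bound \eqref{eq:generic} is $\Omega(q)$.\qed

\section{Proof of Theorem~\ref{thm:nonquad}}\label{app:nonquad}
We build a public convex function that is curved in exponentially many directions, only a few of which are curved at any one point. The data then select one direction.

\begin{lemma}\label{lem:psi}
Let $d$ be large and let $s$ be an integer with $32\le s\le\sqrt d$. There are a set $\cU\subseteq\{\pm1/\sqrt d\}^d$ and a convex $C^3$ function $\psi$ on $\R^d$ such that
\begin{itemize}
\item[1)] $\log|\cU|=\Omega(d/s)$, and $|\ip u{u'}|\le1/4$ for distinct $u,u'\in\cU$;
\item[2)] everywhere, $\|\nabla^2\psi\|=O(\Lambda)$, the rows of $\nabla^2\psi$ have norm $O(\Lambda/s)$, and $\|\nabla^3\psi\|=O(\Lambda^2)$;
\item[3)] $\nabla\psi(bu)=\gamma(b)u$ for $u\in\cU$ and $b\in[0,4]$, where $\gamma$ is continuous, $\gamma(0)=0$ and $\gamma(4)\ge1/2$.
\end{itemize}
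\end{lemma}
\begin{proof}
The Gram matrix of $s\le\sqrt d$ independent uniform vectors in $\{\pm1/\sqrt d\}^d$ is within $1/4$ of $I_s$ in spectral norm, except with probability $e^{-\Omega(d)}$ (Vershynin 2018, Theorem 4.6.1). A union bound gives a set $\cU$ of size $e^{\Omega(d/s)}$ in which every subset of at most $s$ vectors has this property. This proves 1).

Put $h(t)=\sqrt{1+t^2}-1$ and $\omega=4+\lceil\log d\rceil$. Define
\begin{gather*}
\vartheta(x)=\frac4s\sum_jh([x]_j),\qquad t_u(x)=\ip ux-1-\vartheta(x),\\
\Phi(t)=\Big(1+\sum_{u\in\cU}(t_u)_+^\omega\Big)^{1/\omega},\qquad\psi(x)=\Phi(t(x))+3\vartheta(x).
\end{gather*}
This function is $C^3$. Call $u$ \emph{live} at $x$ if $t_u(x)>0$. Only live vectors contribute to the first three derivatives.

\emph{Few vectors are live.} Let $w$ be the mean of $\nu$ live vectors, where $1\le\nu\le s$. Then $\|w\|^2\le5/(4\nu)$ and $\|w\|_\infty\le2/s$. The conjugate of $h$ satisfies $h^*(y)=1-\sqrt{1-y^2}\le y^2$ on $[-1,1]$. Fenchel's inequality in each coordinate gives
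\[
1+\vartheta(x)<\ip wx\le\frac{\vartheta(x)}2+\frac s2\|w\|^2\le\frac{\vartheta(x)}2+\frac{5s}{8\nu}.
\]
This is impossible for $\nu=s$, so fewer than $s$ vectors are live.

Now let $\nu$ be their exact number. If $\nu\ge1$, the same inequality gives $\vartheta(x)\le5s/(4\nu)$. Since $h'^2\le2h$, we get $\|\nabla\vartheta\|^2\le8\vartheta/s\le10/\nu$. Let $V$ be the matrix with rows $u-\nabla\vartheta(x)$ for live $u$. Then $\|V\|\le\sqrt{5/4}+\sqrt{10}\le5$, and the entries of $V$ have magnitude at most $5/s$.

\emph{Derivative bounds.} For live $u$, put $y_u=t_u/\Phi$ and $a_u=y_u^{\omega-1}=\partial_u\Phi$. We have $\Phi\ge1$ and $\sum_uy_u^\omega\le1$. Hence $\|a\|\le1$, and H\"older's inequality gives $\|a\|_1\le s^{1/\omega}\le e$. On the live coordinates,
\[
K:=\nabla^2\Phi=\frac{\omega-1}\Phi\big(\mathrm{diag}(y_u^{\omega-2})-aa^\top\big)\succeq0,\qquad
\nabla^2\psi=V^\top KV+(3-\|a\|_1)\nabla^2\vartheta .
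\]
The matrix $\nabla^2\vartheta$ is diagonal with entries in $[0,4/s]$. So $\psi$ is convex and $\|\nabla^2\psi\|=O(\omega)$.

Since $2\omega-4\ge\omega$, we have $\|Kz\|\le(1+e)\omega\|z\|_\infty$ for every $z$. Applying this to the columns of $V$ shows that the columns, and hence the rows, of $V^\top KV$ have norm $O(\omega/s)$.

For a unit vector $\xi$, put $z=V\xi$. Then
\[
\nabla^3\psi[\xi,\xi,\xi]=\nabla^3\Phi[z,z,z]-3\ip z{K\mathbf 1}\,\nabla^2\vartheta[\xi,\xi]+(3-\|a\|_1)\nabla^3\vartheta[\xi,\xi,\xi],
\]
where
\[
\nabla^3\Phi[z,z,z]=\frac{\omega-1}{\Phi^2}\Big((\omega-2)\sum_uy_u^{\omega-3}z_u^3-3(\omega-1)\ip az\sum_uy_u^{\omega-2}z_u^2+(2\omega-1)\ip az^3\Big).
\]
All terms are $O(\omega^2)$, and polarization completes the proof of 2).

\emph{Gradients on rays.} At $x=bu$ with $0\le b\le4$, no $u'\ne u$ is live, by 1). Moreover, $\nabla\vartheta(bu)$ is a nonnegative multiple of $u$. Hence $\nabla\psi(bu)=a_uu+(3-a_u)\nabla\vartheta(bu)$ has the form in 3), with $a_u=0$ if $u$ is not live. At $b=4$ we have $\vartheta\le32/s\le1$. So $t_u\ge2$ and $\gamma(4)\ge a_u\ge1/2$.
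\end{proof}

\textbf{The losses.} Let $A=c\Lambda^{-2}\min\{1,L_2,\cE_1\}$. We prove $\cM=\Omega(A/\Lambda)$. By Theorem~\ref{thm:quad}, we may assume $A\ge1/\sqrt d$. Take $s=\lceil CA\Lambda\sqrt d\rceil$, choosing first a large constant $C$ and then a small constant $c$. Then $32\le s\le\sqrt d$. With $\psi$ from Lemma~\ref{lem:psi}, put
\[
\Psi(x)=A\psi(4x)+\tfrac\mu2\|x\|^2 .
\]
Its Hessian rows have norm at most $O(A\Lambda/s)+\mu\le1/\sqrt d$. Its third derivative has norm $O(A\Lambda^2)\le L_2$. It is $O(A\Lambda)$-smooth, because $\mu\le A$.

Let $\kappa=\log|\cU|=\Omega(\sqrt d/(A\Lambda))$ and $q=\min\{1,\sqrt\kappa/(6N)\}$. Since $A^3\Lambda\le c^3L_0^2\sqrt d/N^2$ and $A\le1$, we have $A/q\le L_0$ for small $c$.

Draw $u$ uniformly from $\cU$. Independently for each client, draw $m_i\in\{\lfloor qm\rfloor,\lceil qm\rceil\}$ with mean $qm$. The first $m_i$ records of client $i$ have the loss $\Psi(x)-(A/q)\ip ux$, and the others have the loss $\Psi(x)$. All of them satisfy Assumption~\ref{ass}. Thus
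\[
f(x)=\Psi(x)-A'\ip ux,\qquad A'=\frac A{qnm}\sum_im_i .
\]
Either $q=1$ and $A'=A$, or $qnm\ge\sqrt\kappa/6\ge16$ for large $d$. By Chebyshev's inequality, $A'\in[A/2,2A]$ with probability at least $3/4$. In that case, part 3) of Lemma~\ref{lem:psi} gives a minimizer on the segment from $0$ to $u$, so the dataset is admissible.

\textbf{The information bound.} Let $P_u$ be the law of $\cT$ given $u$, and let $P_0$ be its law when all losses equal $\Psi$. Let $P_u^{i}$ be obtained from $P_u$ by resetting only client $i$'s losses to $\Psi$. The product form \eqref{eq:factor} survives averaging over the independent $m_i$. Hence
\[
\KL(P_u\|P_0)=\sum_i\KL(P_u\|P_u^{i}).
\]
By joint convexity, each term may be bounded with the other clients' data fixed. If $qm\ge1$, group privacy gives the bound $\lceil qm\rceil^2\varepsilon^2\le4(qm\varepsilon)^2$. If $qm<1$, a single record changes with probability $qm$, and $\KL\le\chi^2\le(qm)^2(e^{2\varepsilon^2}-1)\le7(qm\varepsilon)^2$. Therefore
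\[
\KL(P_u\|P_0)\le7(qN)^2\le7\kappa/36 .
\]
By Fano's inequality, no function of $\cT$ recovers $u$ with probability above $7/36+\log2/\kappa\le1/4$.

\textbf{Conclusion.} The segments $\{bu:A/2\le b\le2A\}$, $u\in\cU$, are at distance at least $A/2$ from each other. Estimate $u$ by the segment nearest to $\nabla\Psi(\hat x)$. This succeeds whenever $A'\in[A/2,2A]$ and $\|\nabla f(\hat x)\|<A/4$. Hence, with probability at least $1/2$, the dataset is admissible and $\|\nabla f(\hat x)\|\ge A/4$. On that event, $O(A\Lambda)$-smoothness gives $f(\hat x)-f(x^*)=\Omega(A/\Lambda)$.\qed

\end{document}
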